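\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\na}{\texttt{NA}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\TV}{\mathrm{TV}}
\setlist[enumerate]{label=(\roman*),itemsep=0pt}

\begin{document}

\title{\bf Randomization Inference with Dependent Attrition:\\ A Thinning Theorem}
\author{Claude}
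\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomization tests with missing outcomes are usually judged against partial identification bounds computed from the treated and control distributions. We show that these bounds are not the limit of randomization inference. We consider tests of sharp and bounded nulls that are valid in every finite population, assuming only that no unit's treatment affects another unit's outcome or missingness. We evaluate power when a random set of units, with arbitrary dependence across units, is reachable regardless of treatment, and the reachable units give independent, identically distributed responses. We prove that an effect is undetectable by every valid test exactly when the reachable set is an independent thinning, at an explicit rate, of another random set. A thinning index thus replaces the common reach probability in the classical criterion, and it is strictly larger unless units are reached independently. For beta-binomial clusters of size $k$ with intraclass correlation $\rho$, this multiplies the attrition rate by exactly $(1-\rho)/\{1+(k-2)\rho\}$. For the sharp null under monotone missingness, we give an explicit criterion that covers all alternatives. In completely randomized experiments, one finite-sample valid test is consistent against every stationary ergodic alternative that any valid test can detect. Finally, when whole clusters drop out at random and outcomes are independent, a design applied independently to each cluster can detect arbitrarily small effects if and only if it has at least three possible assignments. Matched pairs have two.
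\end{abstract}

\section{Introduction}

A randomization test owes its validity to the assignment mechanism alone. Attrition threatens this guarantee, because treatment may change who is observed. Li, Sheng and Yu (2025) restore it by giving each unit potential missingness indicators and taking a worst case over what is unobserved. They note that the resulting comparisons match those behind the bounds of Horowitz and Manski (2000), Zhang and Rubin (2003) and Lee (2009), and they read this agreement as a sign that their tests are sharp.

That reading leaves three questions open. Which effects can be detected by \emph{some} valid test? Do the partial identification bounds mark this limit? Does the limit depend on the design? The bounds use only the distribution of a treated response and that of a control response. An experiment also shows which units are missing \emph{together}, and attrition is often shared within households, classrooms, villages or interview dates.

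This information can be used with no new assumption. If a unit's missingness depends on its own treatment, then randomization tosses a separate coin to decide whether that unit is observed. Selection strong enough to imitate an effect must therefore leave independent noise in the set of respondents. When the set contains too little such noise, the effect is real.

Our main theorem makes this exact. Suppose that a random set $\bs R$ of units is observed regardless of treatment, each unit with probability $q$. Suppose also that outcomes are independent of $\bs R$ and across units, with laws $F_1$ and $F_0$ in the two arms. The analyst knows none of this and must guard against arbitrary missingness. The two response distributions are compatible with the sharp null when $q\{1+\TV(F_1,F_0)\}\le1$, where $\TV$ is the total variation distance. We prove that the effect is undetectable if and only if
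\begin{equation}\label{eq:intro}
\theta(\bs R)\,\{1+\TV(F_1,F_0)\}\le 1,
\end{equation}
where $\theta(\bs R)$ is the smallest $s$ such that $\bs R$ can be generated by keeping each member of some random set independently with probability $s$. We always have $\theta(\bs R)\ge q$, with equality only for independent attrition. Theorem~\ref{thm:main} also covers bounded nulls, unit-specific laws, and further attrition that is informative but independent across units.

We then prove three companion results. Under monotone missingness, an explicit family of inequalities characterizes undetectability for the sharp null, with no restriction on the alternative (Theorem~\ref{thm:monoall}). Under complete randomization, one finite-sample valid test detects every detectable ergodic alternative (Theorem~\ref{thm:universal}), and for independent clusters of fixed size a suitable test approaches the threshold \eqref{eq:intro} at rate $n^{-1/2}$ (Theorem~\ref{thm:rate}). When whole clusters drop out, we determine which cluster-level designs remove the threshold (Theorem~\ref{thm:design}).

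The paper relates to three lines of work. The first is finite-sample inference with attrition. Li, Sheng and Yu (2025) build on the bounded-null tests of Caughey et al.\ (2023). Chang and Yu (2026) add asymptotic validity for the average effect among always-reporters. Bugni, Canay and Kim (2026) give permutation tests of whether two distributions can be coupled so as to satisfy a given restriction, which covers all that the two response distributions imply here. These tests are invariant to relabeling the units. Proposition~\ref{prop:labels} shows, under a mild lattice condition, that no such test is consistent against the additional clustered alternatives that we detect.

The second is partial identification. The single-unit versions of our inequalities are those of Pearl (1995), Kitagawa (2015) and Kwon and Roth (2024). Observed covariates are known to tighten the bounds (Lee, 2009; Semenova, 2025), although trimming within strata is unreliable when strata are small (Ferman, Siqueira and Possebom, 2026). Our thresholds are exact at every cluster size, and they can improve on what is obtained by treating other units' missingness as a covariate. Evaluating a worst-case analysis under a benign alternative follows the design sensitivity of Rosenbaum (2004).

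The third is the theory of thinning. Inverse thinning is classical for point processes (Mecke, 1968; Yannaros, 1988), and the extraction of independent noise from a binary random field was studied by Hajek and Berger (1987) and Broman, H\"aggstr\"om and Steif (2006). We claim no novelty for that notion. To our knowledge, its role as the exact limit of inference under attrition is new.

\section{Framework and notation}

\subsection{Potential outcomes, potential missingness, and null hypotheses}

Unit $i\in\{1,\dots,n\}$ has real potential outcomes $Y_i(1),Y_i(0)$ and indicators $M_i(1),M_i(0)$, where $M_i(z)=1$ means that the outcome would be observed under treatment $z$. As in Li, Sheng and Yu (2025), this notation imposes the stable unit treatment value assumption (SUTVA) on both outcomes and missingness. We use two of their missingness assumptions.

\begin{assumption}[General missingness]\label{a:gen}
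The indicators $M_i(1),M_i(0)$ are unrestricted.
\end{assumption}

\begin{assumption}[Monotone missingness]\label{a:mon}
$M_i(1)\ge M_i(0)$ for every $i$.
\end{assumption}

The \emph{sharp null} states that $Y_i(1)=Y_i(0)$ for all $i$. The \emph{bounded null} states that $Y_i(1)\le Y_i(0)$ for all $i$. Nonzero hypothesized effects are handled by subtracting them from $Y_i(1)$, and the reverse monotonicity by exchanging the arms and the sign of the outcome.

Let $\cW=\R\cup\{\na\}$, with $\na$ an isolated point. Define the response $W_i(z)=Y_i(z)$ if $M_i(z)=1$ and $W_i(z)=\na$ otherwise. A \emph{table} is a list of the $n$ pairs $(W_i(1),W_i(0))$. For $\bs z\in\{0,1\}^n$ write $\bs W(\bs z)=(W_1(z_1),\dots,W_n(z_n))$. The data are $(\bs Z,\bs W(\bs Z))$, where $\bs Z$ is the random assignment.

A null hypothesis and a missingness assumption together confine each pair to a closed set $\cN\subset\cW^2$. Under Assumption~\ref{a:gen}, $\cN$ consists of the pairs $(w_1,w_0)$ such that $w_1=w_0$ (sharp null) or $w_1\le w_0$ (bounded null) whenever both are real. Assumption~\ref{a:mon} also requires $w_1$ to be real whenever $w_0$ is. Every pair in $\cN$ can occur. A \emph{null table} is an element of $\cN^n$.

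\subsection{Valid tests and undetectable alternatives}

A \emph{design} is a law for $\bs Z$ that does not depend on the table. The completely randomized experiment (CRE) is uniform over assignments with $n_1$ treated and $n_0=n-n_1$ control units. Fix $\alpha\in(0,1)$. A possibly randomized test is \emph{valid} if it rejects with probability at most $\alpha$ for every fixed null table. A p-value is valid if it gives a valid test at every $\alpha$.

An \emph{alternative} is a probability law on tables, and power is the rejection probability averaged over this law. Alternatives serve only to evaluate power. Validity never depends on them.

\begin{definition}
An alternative is \emph{undetectable} if some law on null tables gives $\bs W(\bs z)$ the same distribution as the alternative does, for every $\bs z\in\{0,1\}^n$.
\end{definition}

Against an undetectable alternative, every valid test has power at most $\alpha$ under every design. Section~\ref{sec:tests} proves a converse: all other ergodic alternatives are rejected with probability tending to one.

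\section{Preliminaries: independent thinning}

Let $\bs R$ be a random vector in $\{0,1\}^n$, which we also view as a random set. For $s\in(0,1]$, call $\bs R$ an \emph{$s$-thinning} if it has the law of $(S_1U_1,\dots,S_nU_n)$, where $\bs S$ is any random binary vector and the $U_i$ are i.i.d.\ Bernoulli$(s)$ and independent of $\bs S$. Every $\bs R$ is a $1$-thinning. The \emph{thinning index} is
\[
\theta(\bs R)=\inf\{s\in(0,1]:\bs R\text{ is an $s$-thinning}\}.
\]
Thus $1-\theta(\bs R)$ is the largest rate of independent dropout that the law of $\bs R$ can contain. The index can be computed from the weights
\begin{equation}\label{eq:nu}
\nu_t(A)=\E\Big[\prod_{i\in A}tR_i\prod_{i\notin A}(1-tR_i)\Big],\qquad A\subset\{1,\dots,n\},\quad t\ge0.
\end{equation}
Lemma~\ref{lem:invert} shows that they are all nonnegative if and only if $t\,\theta(\bs R)\le1$. The next proposition shows that any dependence raises the index.

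\begin{proposition}\label{prop:basic}
\begin{enumerate}
\item $\theta(\bs R)\ge\P(R_i=1\mid H)$ for every event $H$ of positive probability determined by $(R_j)_{j\ne i}$.
\item Suppose that $\P(R_i=1)=q\in(0,1)$ for all $i$. Then $\theta(\bs R)\ge q$, with equality if and only if the $R_i$ are independent. Moreover $1-\theta(\bs R)\le(1-q)\lambda_{\min}$, where $\lambda_{\min}$ is the smallest eigenvalue of the correlation matrix of $\bs R$.
\end{enumerate}
\end{proposition}

The index has a closed form in standard models of dependence.

\begin{proposition}\label{prop:examples}
Write $\theta=\theta(\bs R)$ and $q=\P(R_i=1)$.
\begin{enumerate}
\item \textup{(All or none.)} If $R_1=\dots=R_k$ with $k\ge2$ and $q>0$, then $\theta=1$.
\item \textup{(Beta-binomial cluster.)} Let $R_1,\dots,R_k$ be i.i.d.\ Bernoulli$(u)$ given $u\sim\mathrm{Beta}(a,b)$, so that the intraclass correlation is $\rho=1/(a+b+1)$. Then
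\[
1-\theta=(1-q)\,\frac{1-\rho}{1+(k-2)\rho}.
\]
\item \textup{(Serial dependence.)} Let $R_1,\dots,R_n$, $n\ge3$, be a stationary Markov chain with $q\in(0,1)$ and lag-one correlation $\rho\in[0,1)$. Then
\[
1-\theta=(1-q)\,\frac{q(1-\rho)^2}{q+(1-q)\rho^2}.
\]
\item \textup{(Parity.)} Let $\P(\bs R=\bs r)=2^{-k}\{1+\eta(-1)^{r_1+\dots+r_k}\}$ with $k\ge2$ and $\eta\in(0,1)$. Then $\theta=(1+\eta^{1/(k-1)})/2$.
\end{enumerate}
\end{proposition}

In the first three cases the bound in Proposition~\ref{prop:basic}(i) is attained. In the fourth, no conditional probability exceeds $(1+\eta)/2$, yet $\theta\to1$ as $k\to\infty$. The index therefore captures more than the predictability of one unit's missingness from that of the others.

\section{Detection under general missingness}

\subsection{Products of composite outcomes}

Call a function of a pair \emph{additive} if it has the form $h(w_1,w_0)=h_1(w_1)+h_0(w_0)$ with $h_1,h_0$ bounded and Borel. For additive $h^{(1)},\dots,h^{(n)}$,
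\begin{equation}\label{eq:expand}
\prod_{i=1}^n h^{(i)}\big(W_i(1),W_i(0)\big)=\sum_{\bs z\in\{0,1\}^n}\ \prod_{i=1}^n h^{(i)}_{z_i}\big(W_i(z_i)\big).
\end{equation}
The left side cannot be observed, but its mean depends only on the laws of the vectors $\bs W(\bs z)$. If each $h^{(i)}$ is nonnegative on $\cN$, every undetectable alternative therefore satisfies the \emph{product inequality}
\begin{equation}\label{eq:product}
\E\prod_{i=1}^n h^{(i)}\big(W_i(1),W_i(0)\big)\ge0.
\end{equation}

Let $\cC$ be the class of Borel subsets of $\R$ for the sharp null. For the bounded null, let it be the class of intervals $(c,\infty)$ with $-\infty\le c\le\infty$. For $C\in\cC$ define the composite outcome
\begin{equation}\label{eq:X}
X_i(C)=\I\{W_i(1)\in C\}+\I\{W_i(0)\in\R\setminus C\}.
\end{equation}
The value $2$ occurs only for a unit that violates the null. Hence $X_i(C)$ and $1-X_i(C)$ are additive and nonnegative on $\cN$, and either may serve as a factor in \eqref{eq:product}.

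\subsection{The thinning theorem}

A \emph{two-stage alternative} is generated as follows. First draw a vector $\bs R\in\{0,1\}^n$ of \emph{reachable} units from an arbitrary law. Given $\bs R$, the pairs are independent across units. If $R_i=0$, the pair is $(\na,\na)$. If $R_i=1$, then $W_i(z)$ has a law $P_{iz}$ on $\cW$ that does not depend on $\bs R$. These laws may charge $\na$, so reachable units may also drop out, in a way that depends on their treatment and outcomes.

The size of the effect on unit $i$ is measured by
\[
\Gamma_i=\sup_{C\in\cC}\gamma_i(C),\qquad \gamma_i(C)=P_{i1}(C)+P_{i0}(\R\setminus C).
\]
Note that $\Gamma_i\le2$. If reachable units always respond, then $\Gamma_i-1$ is the total variation distance between the two outcome laws for the sharp null, and the one-sided Kolmogorov distance for the bounded null.

Given $\bs R$, the mean of $X_i(C)$ is $\gamma_i(C)R_i$. The product inequalities built from \eqref{eq:X} thus have the form of the weights \eqref{eq:nu}. The following theorem shows that they exhaust what any test can learn.

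\begin{theorem}\label{thm:main}
Under Assumption~\ref{a:gen}, for either the sharp or the bounded null, a two-stage alternative with all $\Gamma_i>0$ is undetectable if and only if
\begin{equation}\label{eq:main}
\E\Big[\prod_{i\in A}\Gamma_iR_i\prod_{i\notin A}(1-\Gamma_iR_i)\Big]\ge0\qquad\text{for every }A\subset\{1,\dots,n\}.
\end{equation}
If $\Gamma_i=\Gamma$ for all $i$, this condition is equivalent to
\[
\theta(\bs R)\,\Gamma\le1.
\]
For $\Gamma\ge1$ it says that $\bs R$ is a $(1/\Gamma)$-thinning.
\end{theorem}

\subsection{Comparison with partial identification bounds}

Suppose that all units have the same laws $(P_1,P_0)$ and the same reach probability $q$. By Theorem~\ref{thm:main} with $n=1$, the treated and control response distributions are compatible with the null exactly when $q\Gamma\le1$. In that case no bound computed from them can contradict the null. The effect is nevertheless detectable throughout the range
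\begin{equation}\label{eq:range}
1/\theta(\bs R)<\Gamma\le1/q.
\end{equation}
This range contains attainable values of $\Gamma$ whenever the $R_i$ are dependent and $\theta(\bs R)>1/2$.

A \emph{cluster alternative} is a two-stage alternative with common laws $(P_1,P_0)$ and $\Gamma>0$, in which $n=Bk$ and $\bs R$ consists of $B$ i.i.d.\ consecutive blocks. Each block has a law $\mu$ on $\{0,1\}^k$ that is not concentrated at zero. The index $\theta$ of $\bs R$ equals that of one block, because both marginals and independent concatenations of $s$-thinnings are $s$-thinnings. We write $q$ for the expected fraction of reachable units.

\begin{example}\label{ex:normal}
Consider a cluster alternative in which reachable units always respond, with normal outcomes of variance $\sigma^2$ and a constant effect $\tau$. For the sharp null that the effect equals $\delta$, we have $\Gamma=2\Phi(|\delta-\tau|/2\sigma)$. If $\theta>1/2$, the values of $\delta$ that no valid test can detect as false are
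\[
|\delta-\tau|\le2\sigma\,\Phi^{-1}\!\big(1/(2\theta)\big).
\]
Take beta-binomial clusters with $k=20$, $\rho=0.1$ and 15\% attrition. Then $1-\theta=0.048$, and the half-width is $0.127\sigma$. The two response distributions alone give $0.446\sigma$.
\end{example}

To reach the range \eqref{eq:range}, a test must use the arrangement of the units.

\begin{proposition}\label{prop:labels}
Under the CRE and Assumption~\ref{a:gen}, consider a cluster alternative with $q\Gamma\le1$. Suppose that the number of reachable units in a cluster takes two consecutive values with positive probability. Then any sequence of valid tests that are invariant to permutations of the $n$ records $(Z_i,W_i(Z_i))$ has power bounded away from one as $B\to\infty$.
\end{proposition}

\begin{remark}\label{rmk:sutva}
A test must also use SUTVA for missingness to reach the threshold in general. Consider the sharp null and all-or-none clusters whose reachable units always respond, with outcome densities $f_1,f_0$. Here $\theta=1$, so every $\Gamma>1$ is detectable. Suppose that $q\Gamma^k\le1$. Draw outcomes i.i.d.\ from $f=\max(f_1,f_0)/\Gamma$, with no treatment effect. Let a whole cluster respond with probability $q\prod_i f_{z_i}(Y_i)/f(Y_i)\le q\Gamma^k$, which depends on its entire assignment vector. This reproduces the law of the data. Any test that remains valid under such interference therefore has power at most $\alpha$. This includes a Fisher randomization test, with any statistic of the assignment and the outcomes, whose p-value is maximized over the missing outcomes.
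\end{remark}

\section{Detection under monotone missingness}

\subsection{Arbitrary alternatives}

Under Assumption~\ref{a:mon} and the sharp null, each pair has one of the forms $(\na,\na)$, $(y,y)$ or $(y,\na)$. The indicator of each form agrees on $\cN$ with an additive function. This gives a criterion that allows any dependence among outcomes and missingness indicators.

\begin{theorem}\label{thm:monoall}
Under Assumption~\ref{a:mon} and for the sharp null, an arbitrary alternative is undetectable if and only if \eqref{eq:product} holds whenever each $h^{(i)}$ is one of
\[
\I\{w_1=\na\},\qquad \I\{w_0\in D_i\},\qquad \I\{w_1\in D_i\}-\I\{w_0\in D_i\},
\]
for Borel sets $D_1,\dots,D_n\subset\R$.
\end{theorem}

\subsection{A thinning theorem for differential attrition}

Let $(\bs M(1),\bs M(0))$ have any joint law with $M_i(1)\ge M_i(0)$. Let the outcome pairs be independent across units and of these indicators, with $Y_i(z)\sim F_z$. Let $\lambda\in[0,1]$ be the largest number such that $F_1(\R\setminus C)\ge\lambda F_0(\R\setminus C)$ for all $C\in\cC$. Let $\theta_{\rm m}$ be the largest thinning index among the conditional laws of $\bs M(0)$ given $\bs M(1)$.

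\begin{theorem}\label{thm:monothin}
Under Assumption~\ref{a:mon}, for either the sharp or the bounded null, the alternative just described with $\lambda>0$ is undetectable if and only if $\theta_{\rm m}\le\lambda$.
\end{theorem}

For a single unit with response probabilities $q_1>0$ and $q_0$, the index is $q_0/q_1$, the fraction retained in the trimming of Lee (2009). With dependent units, only the independent part $1-\theta_{\rm m}$ of the trimming fraction can conceal an effect.

\subsection{Why general missingness is different}

Product inequalities are complete in all three theorems above. Under general missingness they are not complete for arbitrary alternatives, so some restriction in Theorem~\ref{thm:main} is needed.

\begin{proposition}\label{prop:bell}
Under Assumption~\ref{a:gen} and for the sharp null, there is an alternative with two units and binary outcomes that satisfies every product inequality but is not undetectable.
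\end{proposition}

The alternative encodes the correlations of Popescu and Rohrlich (1994), and it violates the Bell inequality of Clauser and Horne (1974). For earlier links between Bell inequalities and causal models, see Pearl (1995) and Robins, VanderWeele and Gill (2015).

\section{Randomization tests that attain the thresholds}\label{sec:tests}

\subsection{A finite-sample valid p-value}

A \emph{certificate of order $m$} is a Borel function $g:\{0,1\}^m\times\cW^m\to[-1,1]$ such that
\[
\bar g:=\sum_{\bs z\in\{0,1\}^m}g\big(\bs z,\bs W(\bs z)\big)\le0\qquad\text{for every null table of $m$ units}.
\]
By \eqref{eq:expand}, each product inequality gives a certificate after a change of sign and scale. The following algorithm estimates $\bar g$ on many windows of units by inverse probability weighting.

\begin{algorithm}[A p-value under the CRE from a certificate $g$ of order $m$ and an integer step $s\ge1$]\label{alg}
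If $m>\min(n_1,n_0)$, return $1$. Otherwise proceed as follows.
\begin{enumerate}
\item Form all windows $I=\{js+1,\dots,js+m\}\subset\{1,\dots,n\}$ with $j\ge0$. Each unit lies in at most $\ell=\lceil m/s\rceil$ windows.
\item Let $\pi_m$ be the probability mass function of $(Z_1,\dots,Z_m)$ and let $\omega=\min_{\bs z}\pi_m(\bs z)$. With $\bs W_I$ denoting the observed responses in $I$, compute
\[
T=\sum_I\frac{\omega}{\pi_m(\bs Z_I)}\,g(\bs Z_I,\bs W_I).
\]
\item Return $p_{g,s}=\exp\{-\max(T,0)^2/(8n\ell^2)\}$.
\end{enumerate}
\end{algorithm}

\subsection{One test for all ergodic alternatives}

For $j\ge1$ define the rounding $d_j(y)=\max\{-j,\min(j,2^{-j}\lfloor2^jy\rfloor)\}$, with $d_j(\na)=\na$. Let $\cG$ be the countable set of rational-valued certificates, of any order, that depend on the responses only through some $d_j$. Enumerate the pairs consisting of a member of $\cG$ and a step as $(g_1,s_1),(g_2,s_2),\dots$, and put
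\[
p^\star=\min\Big\{1,\ \min_{j\le n}2^jp_{g_j,s_j}\Big\}.
\]
An \emph{ergodic alternative} is a law for an infinite sequence of pairs such that, for some $k\ge1$, the consecutive blocks of $k$ pairs form a stationary ergodic sequence. The experiment uses the first $n$ units. Missingness may be informative, and outcomes may be dependent. The p-value $p^\star$ uses neither $k$ nor any other feature of the alternative.

\begin{theorem}\label{thm:universal}
Under the CRE, for either null and either missingness assumption, $p_{g,s}$ and $p^\star$ are valid for every $n$. Suppose that $n_1/n$ stays in $[\eta,1-\eta]$ for some $\eta>0$. Then every ergodic alternative satisfies exactly one of the following.
\begin{enumerate}
\item It is undetectable for every $n$, so no valid test has power above $\alpha$ under any design.
\item $\P(p^\star\le e^{-cn})\to1$ for some $c>0$.
\end{enumerate}
\end{theorem}

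In particular, under general missingness $p^\star$ is consistent against a cluster alternative if and only if $\theta\Gamma>1$.

\subsection{The rate of approach}

The next theorem describes power near the threshold. Its constants do not depend on the outcome laws.

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{a:gen}, for either null, consider a cluster alternative with $\Delta=\Gamma-1/\theta>0$.
\begin{enumerate}
\item Under the CRE with $n_1/n\in[\eta,1-\eta]$ and $n\ge2k/\eta$, there is a certificate $g$ of order $k$, depending on the alternative, such that
\[
\P\big(p_{g,k}\le e^{-cB\Delta^2}\big)\ge1-2e^{-cB\Delta^2},
\]
where $c>0$ depends only on $\mu$ and $\eta$.
\item If $\theta<1$, then under every design every valid test has power at most $\alpha+k\Delta\sqrt{2B/\mu_{\min}}$, where $\mu_{\min}$ is the smallest positive mass of $\mu$.
\end{enumerate}
\end{theorem}

Thus, for fixed $\mu$ with $\theta<1$, power can tend to one if and only if $\sqrt n\,(\theta\Gamma-1)\to\infty$.

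\begin{remark}\label{rmk:focal}
For beta-binomial clusters a familiar test reaches the threshold. It borrows the focal units of Aronow (2012) and Athey, Eckles and Imbens (2018). Fix $C\in\cC$ and one focal unit per cluster. Retain the focal units whose cluster mates are all observed. Apply the one-sided Fisher exact test to their indicators $\I\{Y_i\in C\}$, imputing $0$ for a missing treated unit and $1$ for a missing control.

The retained set depends only on the non-focal assignments. Given these assignments and the number of retained treated units, the retained units form a CRE. Their imputed outcome satisfies the bounded null because $X_i(C)\le1$, so the test is valid by Caughey et al.\ (2023, Theorem~1). Under the alternative, a retained unit is reachable with probability $\theta$, as the proof of Proposition~\ref{prop:examples}(ii) shows. The difference in success probabilities is then $\theta\gamma(C)-1$, and the test is consistent when this is positive. In Example~\ref{ex:normal}, about 19\% of the clusters are retained.
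\end{remark}

\section{Designs that protect against attrition}

By Theorem~\ref{thm:universal}, no design detects an ergodic alternative that the CRE misses. Some designs detect much less. Suppose that $B$ clusters of size $k\ge2$ are assigned independently from a common law $\pi$ with support $\cZ\subset\{0,1\}^k$. Suppose also that each unit is treated with probability $\pi_i\in(0,1)$.

Consider the cluster alternative in which a cluster is fully observed with probability $q\in(0,1)$ and fully missing otherwise, with outcome laws $F_1,F_0$. Write $F_{\bs z}=F_{z_1}\otimes\dots\otimes F_{z_k}$.

\begin{theorem}\label{thm:design}
Under Assumption~\ref{a:gen} and for the sharp null, the following hold for this alternative.
\begin{enumerate}
\item If $|\cZ|=2$, then $\cZ=\{\bs z,\bs 1-\bs z\}$ for some $\bs z$, and no valid test has power above $\alpha$ when $q\{1+\TV(F_{\bs z},F_{\bs 1-\bs z})\}\le1$. This covers all sufficiently small values of $\TV(F_1,F_0)$, and all effects if $q\le1/2$.
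\item If $|\cZ|\ge3$, put $\Delta=q\,\TV(F_1,F_0)$. There is a valid p-value that is at most $e^{-cB\Delta^2}$ with probability at least $1-e^{-cB\Delta^2}$, where $c>0$ depends only on $\pi$.
\end{enumerate}
\end{theorem}

Part (i) includes randomizing whole clusters, and matched pairs when the pairs are the groups that drop out. Pairing has been recommended as protection against lost units (King et al., 2007); see Bai et al.\ (2024) for an assessment. Even if pairs always drop out together, the paired design cannot show that treatment played no part. One member might respond only when treated and the other only when untreated. A third assignment, as in a block of three or four, exposes this pattern.

\section{Discussion}

For two-stage alternatives under general missingness, the cost of attrition is governed by the thinning index. It agrees with the cost suggested by the partial identification bounds when units are reached independently, and otherwise the threshold for $\Gamma$ is strictly lower. In practice, this gives a reason to record the groups in which attrition is likely to be shared and to allow more than two assignments within each.

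The results have limits. They concern sharp and bounded nulls, and they do not narrow the bounds on the average effect over all units. They allow arbitrary common causes of dropout, but not an effect of one unit's treatment on another unit's response (Remark~\ref{rmk:sutva}). The constants in Theorem~\ref{thm:rate} can be poor for large clusters, and $p^\star$ is built to attain the threshold and is not tuned for moderate samples. Finding efficient certificates, and the corresponding sharp bounds for average effects among always-reporters, are natural next steps.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Aronow, P. M. (2012). A general method for detecting interference between units in randomized experiments. \emph{Sociol. Methods Res.} 41, 3--16.
\item Athey, S., Eckles, D. and Imbens, G. W. (2018). Exact p-values for network interference. \emph{J. Amer. Statist. Assoc.} 113, 230--240.
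\item Bai, Y., Hsieh, M. H., Liu, J. and Tabord-Meehan, M. (2024). Revisiting the analysis of matched-pair and stratified experiments in the presence of attrition. \emph{J. Appl. Econometrics} 39, 256--268.
\item Broman, E. I., H\"aggstr\"om, O. and Steif, J. E. (2006). Refinements of stochastic domination. \emph{Probab. Theory Related Fields} 136, 587--603.
\item Bugni, F. A., Canay, I. A. and Kim, D. (2026). Permutation tests for compatibility. arXiv:2612.27481.
\item Caughey, D., Dafoe, A., Li, X. and Miratrix, L. (2023). Randomisation inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects. \emph{J. R. Stat. Soc. B} 85, 1471--1491.
\item Chang, H. and Yu, Z. (2026). Randomization inference for the always-reporter average treatment effect. arXiv:2603.24970.
\item Clauser, J. F. and Horne, M. A. (1974). Experimental consequences of objective local theories. \emph{Phys. Rev. D} 10, 526--535.
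\item Ferman, B., Siqueira, D. and Possebom, V. (2026). Partial identification under stratified randomization. arXiv:2601.12566.
\item Hajek, B. and Berger, T. (1987). A decomposition theorem for binary Markov random fields. \emph{Ann. Probab.} 15, 1112--1125.
\item Horowitz, J. L. and Manski, C. F. (2000). Nonparametric analysis of randomized experiments with missing covariate and outcome data. \emph{J. Amer. Statist. Assoc.} 95, 77--84.
\item Kaluza, T. (1928). \"Uber die Koeffizienten reziproker Potenzreihen. \emph{Math. Z.} 28, 161--170.
\item King, G., et al. (2007). A ``politically robust'' experimental design for public policy evaluation, with application to the Mexican universal health insurance program. \emph{J. Policy Anal. Manage.} 26, 479--506.
\item Kitagawa, T. (2015). A test for instrument validity. \emph{Econometrica} 83, 2043--2063.
\item Kwon, S. and Roth, J. (2024). Testing mechanisms. arXiv:2404.11739.
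\item Lee, D. S. (2009). Training, wages, and sample selection: estimating sharp bounds on treatment effects. \emph{Rev. Econ. Stud.} 76, 1071--1102.
\item Li, X., Sheng, P. and Yu, Z. (2025). Randomization inference with sample attrition. arXiv:2507.00795.
\item Mecke, J. (1968). Eine charakteristische Eigenschaft der doppelt stochastischen Poissonschen Prozesse. \emph{Z. Wahrsch. Verw. Gebiete} 11, 74--81.
\item Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. \emph{Proc. 11th Conf. Uncertainty in Artificial Intelligence}, 435--443.
\item Popescu, S. and Rohrlich, D. (1994). Quantum nonlocality as an axiom. \emph{Found. Phys.} 24, 379--385.
\item Robins, J. M., VanderWeele, T. J. and Gill, R. D. (2015). A proof of Bell's inequality in quantum mechanics using causal interactions. \emph{Scand. J. Stat.} 42, 329--335.
\item Rosenbaum, P. R. (2004). Design sensitivity in observational studies. \emph{Biometrika} 91, 153--164.
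\item Semenova, V. (2025). Generalized Lee bounds. \emph{J. Econometrics}.
\item Yannaros, N. (1988). The inverses of thinned renewal processes. \emph{J. Appl. Probab.} 25, 822--828.
\item Zhang, J. L. and Rubin, D. B. (2003). Estimation of causal effects via principal stratification when some outcomes are truncated by ``death''. \emph{J. Educ. Behav. Stat.} 28, 353--368.
\end{list}}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\renewcommand{\theequation}{A\arabic{equation}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Useful lemmas}

Below, $\delta_x$ is the point mass at $x$. Lemmas~\ref{lem:invert}, \ref{lem:couple} and \ref{lem:conc} are standard, and we prove them for completeness.

\begin{lemma}\label{lem:invert}
For $t\ge1$, $\bs R$ is a $(1/t)$-thinning if and only if $\nu_t(A)\ge0$ for all $A$. For $t\ge0$, all the weights $\nu_t(A)$ are nonnegative if and only if $t\,\theta(\bs R)\le1$. In particular, the infimum defining $\theta(\bs R)$ is attained when it is positive.
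\end{lemma}

\begin{lemma}\label{lem:root}
If $\bs R$ is not almost surely zero, there is $c_1>0$, depending only on its law, such that $\min_A\nu_t(A)\le-c_1\{t-1/\theta(\bs R)\}$ whenever $1/\theta(\bs R)\le t\le2$.
\end{lemma}

\begin{lemma}\label{lem:couple}
Let $Q_1,Q_0$ be laws on $\cW$ with $Q_1(C)+Q_0(\R\setminus C)\le1$ for all $C\in\cC$. Then they have a coupling concentrated on the set $\cN$ for Assumption~\ref{a:gen}. If $Q_1(\R)=1$, this coupling is concentrated on the set $\cN$ for Assumption~\ref{a:mon}.
\end{lemma}

\begin{lemma}\label{lem:conc}
Under the CRE, suppose that $f(\bs z)$ changes by at most $L$ when two coordinates of $\bs z$ are exchanged. Then $\P\{f(\bs Z)-\E f(\bs Z)\ge x\}\le\exp\{-2x^2/(nL^2)\}$ for $x\ge0$.
\end{lemma}

\begin{lemma}\label{lem:dual}
An alternative on $m$ units is undetectable if and only if $\E\bar g\le0$ for every $g\in\cG$ of order $m$.
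\end{lemma}

\section{Proofs of the main results}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Suppose that $R_i=S_iU_i$ is an $s$-thinning. Since $U_i$ is independent of $\bs S$ and $(R_j)_{j\ne i}$, we have $\P(R_i=1\mid H)=s\,\P(S_i=1\mid H)\le s$. This proves (i), and $\theta\ge q$ follows.

For the rest of (ii), take $s=\theta$, as Lemma~\ref{lem:invert} allows. Then $\P(S_i=1)=q/\theta$. If $\theta=q$, all $S_i$ equal one and the $R_i$ are independent. Conversely, independent $R_i$ form a $q$-thinning of the full set. Finally, conditioning on $\bs S$ gives $\mathrm{Cov}(\bs R)=\theta^2\,\mathrm{Cov}(\bs S)+q(1-\theta)\,\mathrm{Id}$. Hence $q(1-q)\lambda_{\min}\ge q(1-\theta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
(i) Here $\P(R_1=1\mid R_2=1)=1$, so Proposition~\ref{prop:basic}(i) applies.

(ii) Put
\[
s=\P(R_1=1\mid R_2=\dots=R_k=1)=\frac{a+k-1}{a+b+k-1},\qquad \varepsilon=1-s.
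\]
Then $\theta\ge s$, and $\varepsilon$ equals the stated expression because $q=a/(a+b)$. Let $y=s-u$ and $m_j=\E[u^jy^{k-j}]$. Since $\nu_{1/s}(A)=s^{-k}m_{|A|}$, it suffices to show that every $m_j\ge0$.

For a polynomial $\phi$, integrating the derivative of $u^a(1-u)^b\phi(u)$ over $[0,1]$ gives
\[
\E\big[(1-u)\{u\phi'(u)+a\phi(u)\}-bu\phi(u)\big]=0.
\]
Take $\phi=u^jy^l$ with $j+l=k-1$. Multiply by $s$, and use $s(1-u)=y+\varepsilon u$ and $bs=\varepsilon(a+j+l)$. This yields
\[
(a+j)\,m_j=l\,\{(1+\varepsilon)m_{j+1}+\varepsilon m_{j+2}\},
\]
where the right side is zero if $l=0$. Thus $m_k>0$ and $m_{k-1}=0$, and downward induction gives $m_j\ge0$ for all $j$.

(iii) Let $u_j=\P(R_{i+j}=1\mid R_i=1)=q+(1-q)\rho^j$ for $j\ge1$. Put $s=u_1^2/u_2=\P(R_2=1\mid R_1=R_3=1)$. Then $\theta\ge s$, and $1-s$ is the stated expression.

Define $v_0=1$ and $v_j=u_j/s$ for $j\ge1$. We have $v_1^2=v_0v_2$, and $v_j^2\le v_{j-1}v_{j+1}$ for $j\ge2$ by the Cauchy--Schwarz inequality. Kaluza (1928) proved that a positive log-convex sequence with $v_0=1$ satisfies $1/\sum_jv_jx^j=1-\sum_{j\ge1}f_jx^j$ with all $f_j\ge0$. Since $v_j\to q/s>0$, letting $x\uparrow1$ gives $\sum_jf_j=1$. So $(v_j)$ is the renewal sequence of the gap law $(f_j)$, whose mean is $s/q$ by the renewal theorem.

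Let $\bs S$ be the stationary renewal process with these gaps. Its $s$-thinning contains given sites $i_1<\dots<i_r$ with probability
\[
s^r\,\frac qs\prod_{l<r}v_{i_{l+1}-i_l}=q\prod_{l<r}u_{i_{l+1}-i_l}.
\]
The Markov chain has the same inclusion probabilities, and these determine the law. Hence $\theta\le s$.

(iv) Direct summation gives, for $|A|=j$,
\[
\nu_t(A)=(t/2)^j(1-t/2)^{k-j}+\eta(-1)^j(t/2)^k.
\]
For $1\le t\le2$ these are all nonnegative exactly when $\{(2-t)/t\}^{k-j}\ge\eta$ for all odd $j$. The strongest condition is the one with $j=1$. Lemma~\ref{lem:invert} gives the formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\nu(A)$ for the left side of \eqref{eq:main}. These numbers sum to one.

\emph{Necessity.} Suppose that the alternative is undetectable. Fix $A$ and sets $C_i\in\cC$. Apply \eqref{eq:product} with factors $X_i(C_i)$ for $i\in A$ and $1-X_i(C_i)$ for $i\notin A$. Given $\bs R$, the $X_i(C_i)$ are independent with means $\gamma_i(C_i)R_i$. Therefore
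\[
\E\Big[\prod_{i\in A}\gamma_i(C_i)R_i\prod_{i\notin A}\{1-\gamma_i(C_i)R_i\}\Big]\ge0.
\]
Letting $\gamma_i(C_i)\to\Gamma_i$ gives $\nu(A)\ge0$.

\emph{Sufficiency.} Since $\cC$ contains $\R$ and $\emptyset$, we have $P_{iz}(\R)\le\Gamma_i$. Let $Q_{iz}$ be the probability law that equals $P_{iz}/\Gamma_i$ on $\R$ and has its remaining mass at $\na$. By Lemma~\ref{lem:couple}, $Q_{i1}$ and $Q_{i0}$ have a coupling $Q_i$ on $\cN$.

Fix $\bs z$. Given $\bs R$, the responses $W_i(z_i)$ are independent with laws
\[
R_iP_{iz_i}+(1-R_i)\delta_{\na}=\Gamma_iR_i\,Q_{iz_i}+(1-\Gamma_iR_i)\,\delta_{\na}.
\]
The two sides are equal because they agree on $\R$ and have total mass one. Expand the product of the right sides and average over $\bs R$. The law of $\bs W(\bs z)$ is then
\begin{equation}\label{eq:mixture}
\sum_A\nu(A)\ \bigotimes_{i\in A}Q_{iz_i}\otimes\bigotimes_{i\notin A}\delta_{\na}.
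\end{equation}
If \eqref{eq:main} holds, $\nu$ is a probability law. Draw $A$ from $\nu$, draw the pairs in $A$ independently from the $Q_i$, and set the other pairs to $(\na,\na)$. This is a law on null tables that gives \eqref{eq:mixture} for every $\bs z$.

The statements for constant $\Gamma$ follow from Lemma~\ref{lem:invert}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:labels}]
The test is invariant and the CRE is exchangeable. The conditional probability of acceptance given $\bs R$ is therefore a function $a_n(N)$ of $N=\sum_iR_i$.

If $\bs R$ is replaced by i.i.d.\ Bernoulli$(q)$ variables, the alternative becomes undetectable by Theorem~\ref{thm:main}. Hence $\E a_n(N')\ge1-\alpha$ for $N'\sim\mathrm{Bin}(n,q)$. Choose a constant $L$ so that $\P(|N'-nq|>L\sqrt n)\le(1-\alpha)/2$ for all $n$.

Both $N$ and $N'$ have mean $nq$ and are sums of i.i.d.\ bounded lattice variables of span one. By the local central limit theorem, there is $c>0$ such that $\P(N=j)\ge c\,\P(N'=j)$ for all large $n$ and all $|j-nq|\le L\sqrt n$. Thus $\E a_n(N)\ge c(1-\alpha)/2$.
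\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monoall}]
The three listed functions are additive and nonnegative on $\cN$, so the inequalities are necessary.

For sufficiency, attach to each $(w_1,w_0)\in\cW^2$ the signed measure
\[
\kappa_{w_1,w_0}=\delta_{(w_1,\na)}+\delta_{(w_0,w_0)}-\delta_{(w_0,\na)}.
\]
It is concentrated on $\cN$, and its two marginals are $\delta_{w_1}$ and $\delta_{w_0}$. Hence
\[
Q=\E\bigotimes_{i=1}^n\kappa_{W_i(1),W_i(0)}
\]
is a finite signed measure on $\cN^n$ of total mass one. For each $\bs z$, its image under the map from a table to $\bs W(\bs z)$ is the law of $\bs W(\bs z)$ under the alternative.

It remains to show that $Q\ge0$. The masses that $\kappa_{w_1,w_0}$ gives to the sets
\[
\{(\na,\na)\},\qquad\{(y,y):y\in D\},\qquad\{(y,\na):y\in D\}
\]
are exactly the three listed functions. Every Borel subset of $\cN$ is a disjoint union of at most three such sets. The assumed inequalities therefore make $Q$ nonnegative on measurable rectangles, and so on the algebra of their finite disjoint unions. The sets of nonnegative $Q$-measure form a monotone class, so $Q\ge0$.
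\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monothin}]
Put $t=1/\lambda$, and define
\[
\xi_{i1}=tM_i(0),\qquad\xi_{i2}=M_i(1)-tM_i(0),\qquad\xi_{i3}=1-M_i(1).
\]
For $\bs j\in\{1,2,3\}^n$ let $\nu(\bs j)=\E\prod_i\xi_{ij_i}$. These numbers sum to one. Since $M_i(0)\le M_i(1)$, the product vanishes unless $\bs M(1)$ is the indicator of $\{i:j_i\ne3\}$. So $\nu(\bs j)$ is the probability of that event times the weight $\nu_t(\{i:j_i=1\})$ for the conditional law of $\bs M(0)$. The weights of that conditional law vanish on sets not contained in $\{i:j_i\ne3\}$. By Lemma~\ref{lem:invert}, $\nu\ge0$ if and only if $\theta_{\rm m}\le\lambda$.

\emph{Necessity.} Let $D=\R\setminus C$ with $C\in\cC$ and $F_0(D)>0$. Then $F_1(D)>0$ because $\lambda>0$. The additive functions
\[
\frac{\I\{w_0\in D\}}{F_1(D)},\qquad\frac{\I\{w_1\in D\}-\I\{w_0\in D\}}{F_1(D)},\qquad\I\{w_1=\na\}
\]
are nonnegative on $\cN$. Given the missingness indicators, their means are $\xi_{i1},\xi_{i2},\xi_{i3}$ with $t$ replaced by $F_0(D)/F_1(D)$. Apply \eqref{eq:product} and let this ratio tend to its supremum $t$. This gives $\nu\ge0$.

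\emph{Sufficiency.} Consider three pairs of treated and control response laws:
\[
L_1=\big(F_1,\ \lambda F_0+(1-\lambda)\delta_{\na}\big),\qquad L_2=(F_1,\delta_{\na}),\qquad L_3=(\delta_{\na},\delta_{\na}).
\]
Each has a coupling on $\cN$. For $L_1$ this follows from Lemma~\ref{lem:couple}, since $F_1(C)+\lambda F_0(\R\setminus C)\le1$. Given the missingness indicators, the pair of response laws of unit $i$ equals $\sum_j\xi_{ij}L_j$. Expanding as in \eqref{eq:mixture} writes the law of every $\bs W(\bs z)$ as a combination of products of the $L_j$ with weights $\nu(\bs j)$. If $\nu\ge0$, this combination comes from a law on null tables.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bell}]
Denote the pairs $(1,0)$, $(0,1)$ and $(\na,\na)$ by $+$, $-$ and $\circ$. In this order, let the joint law of the two units be $K/8$, where
\[
K=\begin{pmatrix}1&1&0\\1&0&1\\0&1&3\end{pmatrix}.
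\]

Let $h$ be additive and nonnegative on $\cN$, with values $(h_+,h_-,h_\circ)$ at these three pairs. Then $h_\circ\ge0$, and additivity gives
\begin{gather*}
h_++h_-=h(1,1)+h(0,0)\ge0,\qquad h_++h_\circ=h(1,\na)+h(\na,0)\ge0,\\
h_-+h_\circ=h(0,\na)+h(\na,1)\ge0.
\end{gather*}
Any vector satisfying these four constraints is a nonnegative combination of $(1,0,0)$, $(0,1,0)$, $(-1,1,1)$ and $(1,-1,1)$. Indeed, if $h_+<0$, subtracting $|h_+|(-1,1,1)$ leaves a nonnegative vector. The case $h_-<0$ is symmetric, and $(0,0,1)$ is the average of the last two generators.

The matrix $K$ maps the four generators to $(1,1,0)$, $(1,0,1)$, $(0,0,4)$ and $(0,2,2)$. Each of these has a nonnegative inner product with every vector satisfying the constraints. So all product inequalities hold.

Now put $X_i=X_i(\{1\})$ and $X_i'=X_i(\R\setminus\{1\})$. On a null table these are binary, and checking the four values of $(X_1,X_2)$ shows that
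\[
X_1X_2+X_1X_2'+X_1'X_2-X_1'X_2'\le X_1+X_2.
\]
By \eqref{eq:expand}, the mean of each side depends only on the laws of the $\bs W(\bs z)$. Under the alternative, $(X_i,X_i')$ equals $(2,0)$, $(0,2)$ and $(0,0)$ at $+$, $-$ and $\circ$. The left side has mean $3/2$ and the right side has mean $1$, so the alternative is not undetectable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Fix a table. Then $\E T=\omega\sum_I\bar g_I$, where $\bar g_I$ is $\bar g$ evaluated on window $I$. This mean is at most zero for a null table. Each summand of $T$ lies in $[-1,1]$, and exchanging two coordinates of $\bs Z$ affects at most $2\ell$ summands. Lemma~\ref{lem:conc} with $L=4\ell$ gives
\begin{equation}\label{eq:tail}
\P\Big\{\pm\Big(T-\omega\sum_I\bar g_I\Big)\ge x\Big\}\le\exp\{-x^2/(8n\ell^2)\}.
\end{equation}
So $p_{g,s}$ is valid. Since $\sum_j2^{-j}=1$, the union bound shows that $p^\star$ is valid.

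Statements (i) and (ii) are therefore incompatible. Suppose that (i) fails, so that the law of the first $m$ units is not undetectable for some $m$. By Lemma~\ref{lem:dual}, some $g\in\cG$ of order $m$ has $\E\bar g>0$. Take the step $s=k$. The ergodic theorem gives $n^{-1}\sum_I\bar g_I\to\E\bar g/k$ almost surely. Also $\omega\ge(\eta/2)^m$ once $n\ge2m/\eta$. Together with \eqref{eq:tail}, these facts give $\P(T\ge c'n)\to1$ for some $c'>0$. The pair $(g,k)$ has a fixed position in the enumeration, so (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(i) Choose $C\in\cC$ with $\gamma=\gamma(C)\ge1/\theta+\Delta/2$. By Lemma~\ref{lem:root} applied to one cluster, some $A\subset\{1,\dots,k\}$ has $\nu_\gamma(A)\le-c_1\Delta/2$. Let $e_1(w)=\I\{w\in C\}$ and $e_0(w)=\I\{w\in\R\setminus C\}$, and define
\[
g(\bs z,\bs w)=-\prod_{i\in A}e_{z_i}(w_i)\prod_{i\notin A}\big\{\tfrac12-e_{z_i}(w_i)\big\}.
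\]
By \eqref{eq:expand}, $\bar g=-\prod_{i\in A}X_i(C)\prod_{i\notin A}\{1-X_i(C)\}$. Thus $g$ is a certificate, and $\E\bar g=-\nu_\gamma(A)$ under the alternative.

With step $k$ the windows are the clusters, $\ell=1$, and $\omega\ge(\eta/2)^k$. Put $x=(\eta/2)^kc_1B\Delta/6$. The sum $\omega\sum_I\bar g_I$ has $B$ i.i.d.\ terms in $[-1,1]$ and mean at least $3x$. By Hoeffding's inequality it is at least $2x$ except with probability $e^{-x^2/(2B)}$. By \eqref{eq:tail}, $T\ge x$ except with a further probability $e^{-x^2/(8Bk)}$. On that event $p_{g,k}\le e^{-x^2/(8Bk)}$. This proves (i) with $cB\Delta^2=x^2/(8Bk)$.

(ii) Let $\mu'$ be the law obtained by thinning a draw from $\mu$ with retention probability $1/(\theta\Gamma)$. Since $\mu$ is a $\theta$-thinning, $\mu'$ is a $(1/\Gamma)$-thinning. By Theorem~\ref{thm:main}, the cluster alternative with $\mu'$ in place of $\mu$ is undetectable.

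Because $\mu$ is a $\theta$-thinning with $\theta<1$, its support is closed under taking subsets. Hence $\mu'\ll\mu$. Moreover $\TV(\mu,\mu')\le k\{1-1/(\theta\Gamma)\}=k\Delta/\Gamma\le k\Delta$. Therefore
\[
\mathrm{KL}(\mu'\,\|\,\mu)\le\chi^2(\mu'\,\|\,\mu)\le(2k\Delta)^2/\mu_{\min}.
\]
Pinsker's inequality gives $\TV(\mu^{\otimes B},\mu'^{\otimes B})\le k\Delta\sqrt{2B/\mu_{\min}}$. The two alternatives have the same conditional law given $\bs R$, so the power of any test differs between them by at most this amount.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
(i) Each unit receives both treatments with positive probability, so the two assignments are complementary. Let $f_{\bs z}$ and $f_{\bs 1-\bs z}$ be densities of $F_{\bs z}$ and $F_{\bs 1-\bs z}$. Then $f=\max(f_{\bs z},f_{\bs 1-\bs z})/\{1+\TV(F_{\bs z},F_{\bs 1-\bs z})\}$ is a probability density on $\R^k$.

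Independently in each cluster, draw $\bs Y\sim f$ and use it for both potential outcome vectors. Given $\bs Y$, draw Bernoulli variables $V$ and $V'$ with success probabilities $qf_{\bs z}(\bs Y)/f(\bs Y)$ and $qf_{\bs 1-\bs z}(\bs Y)/f(\bs Y)$. These are at most one by assumption. Set $M_i(z_i)=V$ and $M_i(1-z_i)=V'$ for each unit in the cluster. This is a null table, and it reproduces the law of the responses under both assignments in $\cZ$. So every valid test has power at most $\alpha$. The last claim follows from $\TV(F_{\bs z},F_{\bs 1-\bs z})\le\min\{1,k\,\TV(F_1,F_0)\}$.

(ii) Choose $C$ with $F_1(C)-F_0(C)=\TV(F_1,F_0)$. Let $\pi_*$ be the smallest probability of an assignment in $\cZ$. Give each cluster the score
\[
\psi(\bs z,\bs w)=\begin{cases}
\pi_*k^{-1}\sum_i(z_i-\pi_i)\,\I\{w_i\in C\}&\text{if all its units are observed},\\
0&\text{if none is observed},\\
-1&\text{otherwise}.
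\end{cases}
\]
We claim that $\E\psi\le0$ for every null table. If some assignment in $\cZ$ leaves the cluster partly observed, then $\E\psi\le-\pi_*+\pi_*=0$.

Otherwise every assignment in $\cZ$ leaves the cluster fully observed or fully missing. An assignment of the first kind and one of the second kind must differ in every coordinate, by SUTVA. If both kinds occurred, there could be only one of each, contradicting $|\cZ|\ge3$. So the cluster is either always missing or always observed. In the first case $\psi=0$. In the second the responses do not depend on the assignment, and $\E\psi=0$. This proves the claim.

Let $T$ be the sum of the $B$ scores, which are independent and lie in $[-1,1]$. By Hoeffding's inequality, $\exp\{-\max(T,0)^2/(2B)\}$ is a valid p-value. Under the alternative the scores are i.i.d.\ with mean $\kappa\Delta$, where $\kappa=\pi_*k^{-1}\sum_i\pi_i(1-\pi_i)$. Hence $T\ge B\kappa\Delta/2$ except with probability $e^{-B\kappa^2\Delta^2/8}$. This gives (ii) with $c=\kappa^2/8$.
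\end{proof}

\section{Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:invert}]
For every set $J$ of units,
\begin{equation}\label{eq:incl}
\sum_{A\supset J}\nu_t(A)=t^{|J|}\,\P(R_i=1\text{ for all }i\in J).
\end{equation}
By inclusion--exclusion, a function on sets is determined by its sums over supersets. If $\bs R$ is a $(1/t)$-thinning of $\bs S$, the right side of \eqref{eq:incl} is $\P(\bs S\supset J)$. So $\nu_t$ is the law of $\bs S$ and is nonnegative. Conversely, if $\nu_t\ge0$, then it is a probability law by \eqref{eq:incl} with $J=\emptyset$. The $(1/t)$-thinning of a draw from $\nu_t$ has the same inclusion probabilities as $\bs R$, and hence the same law.

The weights are clearly nonnegative for $0\le t\le1$. An $s$-thinning is also an $s'$-thinning for $s\le s'\le1$, since one can thin first with retention $s/s'$. So $\{t\ge0:\nu_t\ge0\}$ is an interval with right end $1/\theta(\bs R)$. It is closed because $\nu_t$ is continuous in $t$.
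\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
Let $t_0=1/\theta(\bs R)$, which is finite by Proposition~\ref{prop:basic}(i). We have $\nu_{t_0}\ge0$. We claim that there are a set $A$ and a unit $j\notin A$ with $\nu_{t_0}(A)=0<\nu_{t_0}(A\cup\{j\})$.

Suppose not. Then every superset of a set of weight zero has weight zero. For such a set $A$, \eqref{eq:incl} gives $\P(R_i=1\text{ for all }i\in A)=0$, so $\nu_t(A)=0$ for all $t$. The other weights stay positive for $t$ slightly above $t_0$. This contradicts Lemma~\ref{lem:invert} and proves the claim.

Differentiating \eqref{eq:nu} gives
\[
t\,\frac{d}{dt}\nu_t(A)=|A|\,\nu_t(A)-\sum_{j\notin A}\nu_t(A\cup\{j\}).
\]
For the set in the claim, the weight is zero at $t_0$ and its derivative there is negative. This gives the required bound on some interval $[t_0,t_0+\epsilon]$. On $[t_0+\epsilon,2]$, the function $\min_A\nu_t(A)$ is continuous and negative, so the bound extends after reducing $c_1$.
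\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
For the sharp null, let $f_1,f_0$ be densities of the restrictions of $Q_1,Q_0$ to $\R$, and let $f=\max(f_1,f_0)$. Taking $C=\{f_1>f_0\}$ gives $\int f\le1$. With probability $1-\int f$, return $(\na,\na)$. Otherwise draw $Y$ with density proportional to $f$. For each $z$, set $W(z)=Y$ with probability $f_z(Y)/f(Y)$ and $W(z)=\na$ otherwise.

For the bounded null, code $\na$ as $-\infty$ under $Q_1$ and as $+\infty$ under $Q_0$. The hypothesis says that the first coded law is stochastically no larger than the second. Their quantile coupling then has $W(1)\le W(0)$ whenever both are real.

If $Q_1(\R)=1$, then $W(1)$ is almost surely real, so monotone missingness holds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Reveal $Z_1,\dots,Z_n$ in order, and consider a history after which both values of $Z_j$ are possible. Take a conditional draw of $\bs Z$ with $Z_j=1$, and exchange coordinate $j$ with a uniformly chosen later control. The result is a conditional draw with $Z_j=0$. The two conditional means of $f$ thus differ by at most $L$. Each increment of the Doob martingale therefore lies in a predictable interval of length $L$, and the Azuma--Hoeffding inequality applies.
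\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
The mean $\E\bar g$ depends only on the laws of the $\bs W(\bs z)$, so the condition is necessary.

Conversely, assume the condition and fix $j$. The map $d_j$ has finite range and fixes each point of that range. It is nondecreasing on $\R$ and preserves missingness, so it maps null tables to null tables. For a law $P$ on tables, let $v(P)$ be the finite vector of probabilities $P\{d_j\bs W(\bs z)=\bs w\}$, indexed by $(\bs z,\bs w)$. Its coordinates sum to $2^m$. Let $K_j$ be the convex hull of the vectors $v(\delta_u)$, where $u$ ranges over the finitely many null tables with entries in the range of $d_j$.

Let $P$ be the alternative, and suppose that $v(P)\notin K_j$. Separate $v(P)$ strictly from $K_j$ by a vector $g$. Since all coordinate sums are equal, we can add a constant to $g$ so that $g\cdot v(P)>0>g\cdot v(\delta_u)$ for every such $u$. These finitely many strict inequalities persist after we perturb $g$ to be rational and rescale it into $[-1,1]$. Then $(\bs z,\bs w)\mapsto g(\bs z,d_j\bs w)$ belongs to $\cG$ and has $\E\bar g>0$, a contradiction.

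So for each $j$ there is a law $Q_j$ on $\cN^m$ under which every $\bs W(\bs z)$ has the law that $d_j\bs W(\bs z)$ has under $P$. These laws converge weakly to that of $\bs W(\bs z)$ under $P$ as $j\to\infty$. Taking $\bs z=\bs 1$ and $\bs z=\bs 0$ shows that $(Q_j)$ is tight. Any weak limit point is concentrated on the closed set $\cN^m$ and gives every $\bs W(\bs z)$ its law under $P$. Hence $P$ is undetectable.
\end{proof}

\end{document}
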